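# Slow Convergence and Oscillation of Squared Smoothing Newton Methods for Affine Box Constrained Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract** The regularized squared smoothing Newton methods of Zhou, Sun and Qi drive the residual to zero for every box constrained variational inequality with a smooth $P_0$-function and a nonempty bounded solution set. We study how much more can be guaranteed. Fix one of the usual smoothing functions and the parameters of the method, with positive regularization, equal initial smoothing parameters and the monotone Armijo rule. For each even $n\ge16$ we construct a linear $P_0$ problem in $\mathbb R^n$, with a unique solution, on which the error after $k$ iterations is $\Omega(k^{-1/(n-14)})$. If the solution set need only be bounded, the residual can be $\Omega(k^{-1/(2n-26)})$ for each $n\ge14$. The residual is $O(k^{-1/(4n+1)})$ whenever the Jacobian is locally Lipschitz. When the penalty parameter is positive, we also construct an affine skew-symmetric problem on which all steps are full and the iterates do not converge. The examples depend on the parameters, and each works for an open set of starting points.

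**Key Words** variational inequality problem, smoothing Newton method, regularization, iteration complexity, lower bound, nonconvergence.

## 1 INTRODUCTION

Let $X=\{y\in\mathbb R^n\mid a\le y\le b\}$, where $a<b$ and infinite bounds are allowed, and let $F$ be continuously differentiable near $X$. The box constrained variational inequality problem (BVIP) asks for $y^*\in X$ with
$$(y-y^*)^TF(y^*)\ge0\quad\text{for all }y\in X.\tag{1.1}$$
Its solutions are the projections of the zeros of Robinson's normal map $F(\Pi_X(x))+x-\Pi_X(x)$ [12].

Zhou, Sun and Qi [15], building on [11], smooth this map and add a Tikhonov term with weight $\lambda$ and a penalty term with weight $\alpha$. They apply a damped Newton method to the resulting system $H(z)=0$, in which the smoothing parameters are unknowns. For $\lambda>0$ they give two convergence theorems. If $F$ is a $P_0$-function and the solution set is nonempty and bounded, then the iterates are bounded and every accumulation point is a zero of $H$. If, in addition, $H$ is semismooth at such a point and all its generalized Jacobians there are nonsingular, then the whole sequence converges superlinearly. The first theorem gives neither a rate nor a limit. We ask whether either can be added, at least for affine $F$.

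Closely related regularization methods are due to Sun [13] and H.-D. Qi [10]. Huang, Qi and Sun [7] obtained fast convergence of the whole sequence for a variant for linear complementarity problems. They assume either nonsingularity, or monotonicity and strict complementarity. The superlinear rate in [8] also rests on nondegeneracy. Iteration upper bounds for other smoothing methods on monotone problems appear in [6] and, with polynomial complexity, in [3].

On the negative side, Ben Gharbia and Gilbert [1] showed that the undamped Newton-min method can cycle for a $P$-matrix. Dussault, Frappier and Gilbert [4] proved a lower bound of $n$ iterations for a globalized version of it. Examples of nonconvergence for other methods can be found in [2, 14]. We know of no such results for the methods of [15].

We prove the following for every admissible choice of parameters with $\lambda>0$ and equal initial smoothing parameters, and for every smoothing function satisfying Assumption 2.1. Each example depends on these choices and works for an open set of starting points.

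1. For even $n\ge16$, one fixed linear $P_0$ problem with a unique solution requires $\Omega(\varepsilon^{-(n-14)})$ iterations to reach residual $\varepsilon$ under the monotone Armijo rule. With a bounded solution set the bound is $\Omega(\varepsilon^{-(2n-26)})$ for $n\ge14$ (Theorem 4.1). Under the assumptions of [15], $O(\varepsilon^{-(4n+1)})$ iterations suffice if $F'$ is locally Lipschitz (Proposition 2.1). Thus the worst-case exponent is proportional to the dimension.
2. On a monotone linear problem with a unique solution, all steps can be full while convergence is only linear (Theorem 3.1).
3. If $\alpha>0$, the iterates can oscillate between distinct solutions of an affine problem with a skew-symmetric Jacobian and a bounded solution set (Theorem 5.1).

All the examples contain a cycle through three pieces of the normal map. A circulant matrix was used to produce a cycle in [1], and one block of our matrix is the matrix of Morris [9]. The new feature is that our three pieces are singular. A regularized Newton step then projects onto a kernel, so the cycle contracts and passes the line search. We use this cycle to drive further variables. In Section 4 it repeatedly sends them across a kink, where the line search allows only very short steps. In Section 5 it switches the penalty on and off.

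Section 2 states the method and proves the upper bound. Section 3 constructs the cycle, and Section 6 contains some final remarks.

We write $\|\cdot\|$ for the Euclidean norm, $e$ for a vector of ones and $e_j$ for a unit vector. The letters $c$ and $C$ denote positive constants that may change from line to line.

## 2 SOME PRELIMINARIES

A $P_0$-matrix is a matrix with nonnegative principal minors. The map $F$ is a $P_0$-function if for all $y\ne y'$ in $X$ some index $i$ has $y_i\ne y_i'$ and $(y_i-y_i')(F_i(y)-F_i(y'))\ge0$. Its Jacobians are then $P_0$-matrices, and for affine maps the converse holds.

We use the smoothing functions of Gabriel and Moré [5], which are generated by a probability density $\rho$.

**Assumption 2.1** *The density $\rho$ is even, is bounded away from zero near the origin, and satisfies $\rho(y)\le C(1+|y|)^{-3}$.*

This assumption is in force throughout. It covers the Chen–Harker–Kanzow–Smale, neural network and uniform smoothing functions. Put
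$$\Phi(x)=\int_{-\infty}^x\rho(y)\,dy,\qquad \Gamma(x)=-\int_{-\infty}^xy\rho(y)\,dy,\qquad q(\mu,x)=x\Phi(x/\mu)+\mu\Gamma(x/\mu).$$
Then $q(\mu,x)\ge\max\{x,0\}$, $\partial_xq=\Phi(x/\mu)$ and $\partial_\mu q=\Gamma(x/\mu)\in[0,\Gamma(0)]$. For $z=(\mu,x)$ with $\mu>0$, the smoothed projection $p=p(z)\in X$ is given by
$$p_i=a_i+q(\mu,x_i-a_i)-q(\mu,x_i-b_i),$$
with the evident limits for infinite bounds. Define
$$G(z)=F(p)+x-p+\alpha S(z)+\lambda\mu p,\qquad H(z)=(\mu e,G(z)),\qquad\psi=\|H\|^2 .$$
Here $S_i=(p_i-a_i)q(\mu,F_i(p))$ if only $a_i$ is finite, $S_i=(p_i-b_i)q(\mu,-F_i(p))$ if only $b_i$ is finite, and $S_i=0$ otherwise.

The following is Algorithm 3.1 of [15] with initial smoothing vector $\bar\mu e$, as in the experiments there. All later smoothing vectors are then multiples of $e$.

**Algorithm 2.1**

**Step 0.** The parameters are $\delta,\gamma\in(0,1)$, $\sigma\in(0,1/2)$, $\alpha\ge0$ and $\lambda,\bar\mu>0$, with $\gamma_0:=\gamma\bar\mu\sqrt n<1$. Put $\sigma_0=2\sigma(1-\gamma_0)$ and $z^0=(\bar\mu,x^0)$.

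**Step 1.** At $z=z^k$ put $\beta=\gamma\bar\mu\min\{1,\psi(z)\}$. Find $\Delta z=(\beta-\mu,\Delta x)$ with $G(z)+G'(z)\Delta z=0$.

**Step 2.** Take the largest $\tau\in\{1,\delta,\delta^2,\dots\}$ with
$$\psi(z+\tau\Delta z)\le(1-\sigma_0\tau)\psi(z).\tag{2.1}$$
Put $z^{k+1}=z+\tau\Delta z$ and return to Step 1.

**Theorem 2.1** [15, Theorems 2.1 and 3.1] *If $F$ is a $P_0$-function, then $\partial_xG$ is nonsingular for $\mu>0$. If the solution set is also nonempty and bounded, then $\{z^k\}$ is bounded and $H(z^k)\to0$.*

We write $r=\beta/\mu$ and $z^+=(\beta,x^+)=z+\Delta z$, and we call $\tau=1$ a *unit step*. Since $\beta$ does not increase, $r\le1$ at every iterate. If $\psi<1$, the next value of $r$ is at most $r(1-\sigma_0\tau)/(1-\tau+\tau r)$. Hence, once $\psi<1$,
$$r\le1-\sigma_0\ \text{ holds after a unit step and is preserved by all later steps.}\tag{2.2}$$

A hat denotes a linearization at $z$ evaluated at $z^+$. Thus $\hat p=p+p'(z)\Delta z$. For affine $F$, a row of the Newton equation without penalty reads
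$$F_i(\hat p)+x_i^+-\hat p_i+\lambda\mu\big(\hat p_i-(1-r)p_i\big)=0.\tag{2.3}$$

**Lemma 2.1** *Let $r\le1$. Consider one coordinate and omit its index. The following estimates hold with constants depending only on $\rho$.*

*(i) We have $|p-\Pi(x)|\le C\mu$. If $x$ is at distance at least $d$ from the bounds and $\Pi_x$ is the affine piece of $\Pi$ at $x$, then*
$$|p-\Pi(x)|\le\frac{C\mu^2}{d},\qquad|\partial_xp-\Pi'(x)|\le\frac{C\mu^2}{d^2},\qquad|\hat p-\Pi_x(x^+)|\le\frac{C\mu^2}{d}\Big(1+\frac{|\Delta x|}{d}\Big).$$

*(ii) If $a=0$ and $b<\infty$, then $|\hat p-b/2|\le Cb\,(b+|x|+|x^+|)/\mu$. If also $x\le b/2$, then $\hat p=(\partial_xp)x^++O(\mu)$.*

*(iii) Let $\tau\in(0,1]$ and $\tilde x=x+\tau\Delta x$. The error $E=p(z+\tau\Delta z)-p-\tau(\hat p-p)$ satisfies*
$$E=\frac1\mu\int_x^{\tilde x}(\tilde x-y)\Big[\rho\Big(\frac{y-a}\mu\Big)-\rho\Big(\frac{y-b}\mu\Big)\Big]dy+O(\tau\mu).$$

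**Proof.** The linearization of $q$ is $\hat q=\Phi(x/\mu)x^++\Gamma(x/\mu)\beta$. For $y\ge0$ we have $\Phi(-y)\le C(1+y)^{-2}$ and $\Gamma(\pm y)\le C(1+y)^{-1}$. These facts give (i) and the second part of (ii).

For the first part of (ii), linearize $p=\int_0^b\Phi((x-y)/\mu)\,dy$ under the integral. Then use $\Phi(0)=1/2$, $|\beta-\mu|\le\mu$ and the boundedness of $\rho$.

Part (iii) is Taylor's formula in $x$, together with the boundedness of $\partial_\mu p$. ∎

If $F$ is affine with Jacobian $M$ and $S=0$, then (2.3) gives
$$G(z+\tau\Delta z)=(1-\tau)G(z)+(M-I+\lambda\mu I)E+\lambda\tau(\beta-\mu)\big(p(z+\tau\Delta z)-p\big).\tag{2.4}$$

**Proposition 2.1** *Suppose that $F$ is a $P_0$-function with a locally Lipschitz Jacobian, and that the solution set is nonempty and bounded. Then every run of Algorithm 2.1 satisfies $\|H(z^k)\|=O(k^{-1/(4n+1)})$.*

**Proof.** The iterates are bounded by Theorem 2.1. We have $\partial_xG=Q_1F'(p)Q_2+Q_3$, where the $Q_i$ are bounded nonnegative diagonal matrices and $Q_3\ge\min\{1,\lambda\mu\}I$. Expansion in principal minors gives $\det\partial_xG\ge\det Q_3\ge c\mu^n$. Hence $\|\Delta z\|\le C\mu^{-n}\|H\|$.

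Let $\tau\le1/2$ and $\tau\|\Delta z\|\le1$. On the trial segment $G'$ has Lipschitz constant $C/\mu$, because $(1+y^2)\rho(y)$ is bounded. Since $\sqrt n\beta\le\gamma_0\|H\|$,
$$\|H(z+\tau\Delta z)\|\le\big(1-(1-\gamma_0)\tau\big)\|H\|+C\tau^2\mu^{-2n-1}\|H\|^2 .$$
Also $\mu\ge\beta\ge c\|H\|^2$, so (2.1) holds for all $\tau\le c\|H\|^{4n+1}$. It follows that $\|H\|^{-(4n+1)}$ increases by at least a fixed positive amount at each iteration. ∎

## 3 A CYCLE OF SINGULAR PIECES

Our constructions use positive constants
$$s,\quad\nu,\quad L,\quad K,\quad\kappa,\quad W,\quad\eta,$$
chosen in this order. The constants $L,K,W$ are large and the others are small. Each choice depends on $n$, on $\rho$, on the parameters of the algorithm and on the earlier choices. The symbol $o(\cdot)$ refers to $\eta\to0$ with everything else fixed, uniformly along the run.

Let $\omega=\sqrt{1+12s}$ and $\chi\in\{0,1\}$, and put
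$$A=\frac13\begin{pmatrix}\chi&\chi+1&\chi-1&-1/\omega\\ \chi-1&\chi&\chi+1&-1/\omega\\ \chi+1&\chi-1&\chi&-1/\omega\\ 1/\omega&1/\omega&1/\omega&0\end{pmatrix}.$$
Then $v^TAv=\chi(v_1+v_2+v_3)^2/3$. Define
$$d^0=(2s,\,2+17s,\,1+6s,\,\omega),\quad d^1=(0,-1,1,\omega),\quad d^2=(1,0,-1,\omega),\quad d^3=(-1,1,0,\omega).$$
Direct computation gives
$$Ad^j=-e_j,\qquad A^Td^j=e_j\qquad(j=1,2,3),\tag{3.1}$$
$$(I-A)d^0=\Big(-\tfrac53s,\ 2+\tfrac{47}3s,\ 2+11s,\ \tfrac{11s}{3\omega}\Big)-\chi\big(1+\tfrac{25}3s\big)(1,1,1,0).$$

For $i=0,1,2,3$, let the *successor* $j$ of $i$ be $1,2,3,1$ respectively. The $j$th component of $(I-A)d^i$ is negative and the others are positive. The positive components of $(I-A)d^0$ are smaller than the corresponding components of $2d^0$. Moreover, the ratio $(d^i)^Td^j/\|d^j\|^2$ equals $s/(3+12s)$ for $i=0$ and $12s/(3+12s)$ otherwise.

The *core problem* has variables $v\in[0,2\eta d^0]$ and free variables $w,\pi\in\mathbb R^4$, with
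$$F_v=Av+\pi,\qquad F_w=-\pi/W,\qquad F_\pi=w/W-v.\tag{3.2}$$
It is monotone. The origin is a solution, and every solution has $\pi=0$ and $w=Wv$.

If $\chi=1$, the solution is unique. Indeed, taking $y=0$ in (1.1) gives $v^TAv\le0$, so $v_1=v_2=v_3=0$. Then $(Av)_1\ge0$ forces $v_4=0$.

We shall later adjoin further variables. We then write $G=G_{\rm core}+G_{\rm add}$, where $G_{\rm core}$ is formed from (3.2) alone and is zero in the new rows. The Newton equations for the core are
$$\begin{aligned}x_v^+&=(I-A)\hat v-\pi^+-\lambda\mu\big(\hat v-(1-r)v\big)-f,\\ \pi^+&=\lambda\mu W\big(w^+-(1-r)w\big),\\ w^+/W&=\hat v-\lambda\mu\big(\pi^+-(1-r)\pi\big).\end{aligned}\tag{3.3}$$
The term $f$ comes from the further variables. It is zero except in Section 5.

Put $Z=(x_v,w/W,\pi)$ and $P^i=((I-A)d^i,d^i,0)$. There is an absolute constant $C_0$ such that, for small $\eta$,
$$\|G_{\rm core}\|\le(C_0-2)t\quad\text{if }\|Z-tP^i\|\le t\le\eta\text{ and }\mu=O(t^2).\tag{3.4}$$
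Set
$$\theta_0=\frac{1-\delta}2,\qquad s_1=\frac{\sigma_0\theta_0s}8,\qquad C_*=\gamma\bar\mu\max\{C_0^2/s_1^4,\ 2nK^2\}.$$
We require $16s\le\theta_0$, $(16sC_0)^2\le(1-\sigma_0)\theta_0^2$ and $\nu\le\theta_0s/8$.

**Definition 3.1** *A point $z$ has type $i$ and amplitude $t$ if $\mu\le C_*t^2$, $r\le1-\sigma_0$, and*
$$\|Z-t(\theta P^i+\theta'P^j)\|\le\nu t\quad\text{for some }\theta\in[\theta_0,1],\ \theta'\in[0,8s(1-\theta)].$$
*Here $j$ is the successor of $i$. For $i=0$ we require $t=\eta$ and $\theta=1$. For $i\neq0$ we require $t\le s\eta/2$. The point is fresh if $\theta=1$.*

At such a point $(x_v)_j$ is negative and the other components of $x_v$ lie inside their intervals. All are at distance at least $ct$ from the bounds. The $j$th component of $w/W-v$, or the fourth if $i=0$, shows that
$$\|F_\pi\|_\infty\ge\tfrac34\theta_0t,\qquad\|H(z)\|\ge\tfrac12\theta_0t,\qquad ct^2\le\beta\le\mu\le C_*t^2.\tag{3.5}$$

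**Lemma 3.1** *Let $z$ have type $i$ and amplitude $t$. Suppose that $\|f\|\le C\mu(t+\|\hat v\|)$, with $C$ independent of $W$ and $\eta$.*

*(i) There is $t^+\in[s_1t,8st]$ with $t^+\le s\eta/2$ such that*
$$\|\hat v-t^+d^j\|\le\nu t^+,\qquad\|Z^+-t^+P^j\|\le\nu t^+ .$$

*(ii) If $\|G_{\rm add}(z^+)\|\le t^+$, then $\|H(z^+)\|\le C_0t^+$ and the unit step is accepted.*

*(iii) If the unit step is accepted and $\|H(z)\|\le C_0t/s_1$, then $z^+$ is fresh, of type $j$ and amplitude $t^+$.*

**Proof.** (i) The constants in this proof do not depend on $W$ or $\eta$. Put $Y=t+\|\hat v\|$ and $\Lambda=\lambda\mu W^2=o(1)$. By (3.3),
$$w^+/W=\hat v+O(\mu Y),\qquad\pi^+=\Lambda\big(\hat v-(1-r)w/W+O(\mu Y)\big),\qquad x_v^+=(I-A)\hat v+o(Y).\tag{3.6}$$
Since $\mu^2/t^2\le C_*\mu$, Lemma 2.1(i) and the first line of (3.3) give
$$\hat v_j=O(\mu Y),\qquad(A\hat v+\pi^+)_l=O(\mu Y)\quad(l\ne j).\tag{3.7}$$
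The equations $v_j=0$ and $(Av)_l=0$ for $l\ne j$ define the line $\mathbb Rd^j$. Hence $\hat v$ is within $o(Y)$ of this line.

As $d^j_j=0$, relations (3.1) and (3.7) give $(d^j)^T\pi^+=O(\mu Y)$. Dividing by $\Lambda$ and using (3.6), we obtain
$$\hat v=t^+d^j+O(Y/W^2)+o(Y),\qquad t^+:=(1-r)\frac{(d^j)^Tw}{W\|d^j\|^2}.$$
By Definition 3.1 the fraction lies in $[\theta_0st/8,\,8st]$, and it is at most $s\eta/2$. Also $\sigma_0\le1-r\le1$. Thus $Y=O(t)$, and (i) follows from (3.6) for large $W$ and small $\eta$.

(ii) By (3.4), $\|H(z^+)\|\le C_0t^+\le8sC_0t$. Now (3.5) and the choice of $s$ give (2.1) with $\tau=1$.

(iii) We have $\beta\le\gamma\bar\mu C_0^2t^2/s_1^2\le C_*(t^+)^2$. The remaining conditions follow from (i) and (2.2). ∎

We next show that the cycle is reached from the prescribed value $\mu=\bar\mu$. We allow further variables with bounds $[0,2\kappa\eta]$. They do not occur in the rows (3.2). Their own rows are linear in themselves and $v$, with uniformly bounded coefficients, and $F$ remains a $P_0$-function.

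Call these variables and $v$ *narrow*, and mark their components by the subscript $\mathcal N$. Let $\bar p$ be the center of their box, and let $M_0$ be the corresponding principal block of $F'$.

**Lemma 3.2** *There are arbitrarily small $\eta$ with the following property. For some $N$ and all $x^0$ near $0$, the first $N+1$ steps are unit steps and $z^{N+1}$ has type $0$. Moreover,*
$$x^{N+1}_{\mathcal N}=(I-M_0)\hat p_{\mathcal N}+o(\eta),\qquad\hat p_l=\bar p_l\big(1+O(K^{-1/2})\big)\quad(l\in\mathcal N).\tag{3.8}$$

**Proof.** Here $C$ is independent of $L,K,\kappa,W,\eta$, while $C_W$ may depend on $W$. For use in Section 5 we carry a term $f$ with
$$\|f\|\le C\kappa\mu(\mu+\|\hat v\|).\tag{3.9}$$

Generate a sequence by unit steps from $x^0=0$. We claim that, as long as $\mu_0,\dots,\mu_k\ge K\eta$,
$$\|x^k_{\mathcal N}\|\le K^{-1/2}\mu_k,\qquad\|(w^k,\pi^k)\|\le C_W\eta,\qquad\|G(z^k)\|\le L^{-1/4}\mu_k,\tag{3.10}$$
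and each step so far has multiplied $\psi$ by less than $\gamma_0$. Since $\gamma_0\le1-\sigma_0$, these steps satisfy (2.1) strictly.

The claim holds for $k=0$. Assume it up to $k$. Then $\mu_k\le C\gamma_0^{k/2}$, and at $z=z^k$ we have $c\mu^2\le\beta\le C\mu^2$. The last two lines of (3.3) form a system whose matrix is $\lambda\mu I$ plus $1/W$ times a skew-symmetric orthogonal matrix. Hence
$$\|(w^+,\pi^+)\|\le\min\{1,\lambda\mu W\}\|(w,\pi)\|+W\|\hat v\|,\tag{3.11}$$
and therefore $\|\pi^+\|\le C_W\mu(\eta+\|\hat v\|)$.

Lemma 2.1(ii) gives $\|\hat p_{\mathcal N}\|\le C\eta(1+\|x^+_{\mathcal N}\|/\mu)$. Insert these bounds in the narrow rows of the Newton equation. The resulting coefficient of $\|x^+_{\mathcal N}\|$ on the right is at most $C/K+C_W\eta$, so that term can be absorbed. With $\kappa\le1/K$ we get
$$\|x^+_{\mathcal N}\|\le C\eta+C_W\mu\eta+C\kappa\mu^2\le K^{-1/2}\mu .$$
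Lemma 2.1(ii) now yields the second relation in (3.8). In particular, $\|\hat v\|\le C\eta$.

Because $\mu_k$ decays geometrically, iterating (3.11) gives the second bound in (3.10) at $k+1$. Its constant does not depend on the one assumed inductively.

Suppose that $\beta\ge K\eta$. Then $\mu\eta\le C\beta\sqrt\eta=o(\beta)$. Thus $x^+_{\mathcal N}$, $\pi^+$, $w^+/W$ and $G(z^+)$ all have norm at most $C\beta/K$, which proves (3.10) at $k+1$. Finally, for large $L$,
$$\psi(z^+)\le(n+L^{-1/2})\beta^2\le(n+L^{-1/2})\gamma^2\bar\mu^2\psi(z)<\gamma_0\psi(z).$$
This proves the claim.

Fix a small $\eta_0$, and choose $N$ with $C\gamma_0^{N/2}<K\eta_0$. For the sequence of unit steps, $\min_{k\le N}\mu_k-K\eta$ is a continuous function of $\eta>0$. It is negative at $\eta_0$ by the claim. It is positive for very small $\eta$, since $\mu_{k+1}\ge\gamma\bar\mu\min\{1,n\mu_k^2\}$. Choose a zero in $(0,\eta_0)$. Then the claim holds up to $k=N$, and $\mu_N=K\eta$.

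For the step from $z^N$, the estimates above give (3.8), $\pi^+=o(\eta)$ and $w^+/W=\hat v+o(\eta)$. Hence $\|Z^+-\eta P^0\|<\nu\eta$ and $\beta<C_*\eta^2$. Also $\psi(z^+)\le C\eta^2$, whereas $\psi(z^N)\ge nK^2\eta^2$. So this unit step satisfies (2.1) strictly, and the new value of $r$ is below $1-\sigma_0$. Continuity of finitely many Newton steps extends the conclusions to a neighborhood of $x^0=0$. ∎

**Theorem 3.1** *Let $n=12$ and fix the parameters of Algorithm 2.1. There is a monotone linear BVIP with a unique solution such that, for all $x^0$ near $0$, every step is a unit step and*
$$\liminf_{k\to\infty}\|H(z^{k+1})\|/\|H(z^k)\|>0 .$$

**Proof.** Take the core problem with $\chi=1$. By Lemmas 3.2 and 3.1, all iterates from $z^{N+1}$ on are fresh. Their amplitudes satisfy $t_{k+1}\ge s_1t_k$ and $\theta_0t_k/2\le\|H(z^k)\|\le C_0t_k$. ∎

## 4 A LOWER BOUND ON THE NUMBER OF ITERATIONS

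Let $\chi=1$ and $m\ge2$. The vectors $d^0,\dots,d^3$ form a basis, also at $s=0$. Define a linear form $T$ by
$$T(d^0)=3,\qquad T(d^1)=-1,\qquad T(d^2)=1,\qquad T(d^3)=10 .$$
At $s=0$ we have $3(1,0,1,\omega)=2d^0+2d^1+d^2-2d^3$. Hence, for small $s$,
$$T(1,0,1,\omega)\le-4.\tag{4.1}$$

Adjoin variables $g_l,h_l\in[0,2\kappa\eta]$, $l=1,\dots,m$, with $g_0=0$ and
$$F_{g_l}=\kappa T(v)-g_{l-1}+h_l,\qquad F_{h_l}=2\kappa v_4/\omega-g_l+h_l .\tag{4.2}$$
The Jacobian $M$ is block triangular with monotone diagonal blocks, so it is a $P_0$-matrix.

The origin is the only solution. Indeed, once $v=0$ and $g_{l-1}=0$, the inequality for the pair $(g_l,h_l)$ gives $h_l^2\le0$. Then $F_{h_l}\ge0$ gives $g_l=0$.

The variables $h_l$ serve only to make the solution unique. Deleting them gives the *reduced problem*, a linear $P_0$ problem with a nonempty bounded solution set. The arguments below apply to it with all terms involving $h_l$ omitted.

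Let $\xi_l$ and $\xi_l'$ be the components of $x$ belonging to $g_l$ and $h_l$. Put $c_l=\partial g_l/\partial\xi_l\in[0,1]$; terms with index $0$ are zero. Unless stated otherwise, constants in this section may depend on all the chosen constants except $\eta$.

**Lemma 4.1** *Let $z$ have type $i$ and amplitude $t$, with $\xi_l\le\kappa\eta$ and $\xi_l'\le-\kappa s_1t$ for all $l$. Let $t^+$ be as in Lemma 3.1.*

*(i) If $i\in\{1,2\}$, there are $D_l$ with $0<D_l\le1-c_l+C\mu\le2$ such that*
$$\xi_l^+\le-\kappa t^+/4,\qquad D_l|\xi_l^+|\ge\kappa t^+/2+c_{l-1}|\xi_{l-1}^+|.\tag{4.3}$$

*(ii) If $\xi_l\le-t^{3/2}$ for all $l$, then $\xi_l^+=-\kappa T(\hat v)+O(\mu)$. The unit step is accepted, and $\|H(z^+)\|\le C_0t^+$.*

*In both cases $\xi_l'^+\le-\kappa t^+$ for all $l$.*

**Proof.** By Lemma 2.1 and (3.5), $\hat g_l=c_l\xi_l^++O(\mu)$ and $\hat h_l=c_l'\xi_l'^++O(\mu)$, where $0\le c_l'\le C\mu$. The Newton row of $h_l$ gives
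$$(1+\lambda\mu c_l')\xi_l'^+=\hat g_l-2\kappa\hat v_4/\omega+O(\mu).\tag{4.4}$$
Hence $\hat h_l=c_l''\hat g_l+O(\mu)$ with $0\le c_l''\le C\mu$. The row of $g_l$ becomes
$$D_l\xi_l^+=c_{l-1}\xi_{l-1}^+-\kappa T(\hat v)+O(\mu),\qquad D_l=1-c_l+(\lambda\mu+c_l'')c_l .$$

In case (i) we have $T(\hat v)\ge3t^+/4$, and (4.3) follows by induction on $l$. In case (ii) we have $c_l=O(t)$, which gives the formula for $\xi_l^+$.

In either case $\hat g_l\le C\mu$, so (4.4) gives the last assertion. In case (ii), $\xi_l^+$ and $\xi_l'^+$ are bounded by an absolute constant times $\kappa t^+$. Thus $\|G_{\rm add}(z^+)\|\le t^+$ for small $\kappa$, and Lemma 3.1(ii) applies. ∎

Call a fresh point of type $i$ and amplitude $t$ *ready* if $\xi_l'\le-\kappa t/2$ for all $l$, and

- for $i=1$: $\ \kappa t/2\le\xi_l\le2\kappa t$ for all $l$, and $\|H\|\le C_0t$;
- for $i\ne1$: $\ \xi_l\le-\kappa t/4$ for all $l$, and $\|H\|\le C_0t/s_1$.

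By (3.8), (3.4) and (4.2), the point $z^{N+1}$ is ready. By Lemmas 4.1(ii) and 3.1(iii), a ready iterate of type $i\ne1$ is followed immediately by a ready iterate of the successor type. The remaining type is the expensive one.

**Lemma 4.2** *From a ready iterate of type $1$ and amplitude $t$, Algorithm 2.1 reaches a ready iterate of type $2$ with amplitude in $[s_1t,8st]$. All intermediate iterates have type $1$ and amplitude $t$, and there are at least $ct^{-2(m-1)}$ of them.*

**Proof.** We consider the steps up to and including the next unit step.

*Part 1: the cycle survives.* Call $l$ *settled* if $\xi_l\le-t^{3/2}$. As long as the iterates have type 1 and amplitude $t$, Lemma 4.1(i) applies, because its hypotheses on $\xi$ and $\xi'$ are preserved under convex combinations with $z^+$.

By (4.3), a settled index stays settled. For an unsettled index, $\xi_l$ decreases and
$$\tfrac12|\xi_l^+|\le|\Delta\xi_l|\le C|\xi_l^+|.\tag{4.5}$$

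Fix $l$ and sum over the steps after which $l$ is still unsettled. Those starting at $\xi_l>t^{3/2}$ have $D_l=O(t)$ and move $\xi_l$ by $O(t)$ in total. The others have $D_l\le2$ and move $\xi_l$ by at most $2t^{3/2}$ in total. Therefore
$$\sum\tau D_l|\Delta\xi_l|\le Ct^{3/2},\qquad\sum\tau\le Ct^{1/2},\tag{4.6}$$
where the second bound uses (4.3) and (4.5).

Each iterate is a convex combination of the ready point and earlier points $z^+$. The weight of the ready point is $\theta=\prod(1-\tau)$. By (4.6), $\theta=1-o(1)$ while some index is unsettled. The step that settles the last index is either a unit step or has $\tau\le\delta$. In the second case $\theta\ge\theta_0$ still holds.

Lemma 3.1(i) and (2.2) now show inductively that all iterates before the unit step have type 1 and amplitude $t$. Once all indices are settled, Lemma 4.1(ii) gives a unit step.

A unit step must occur, since otherwise (3.5) would contradict Theorem 2.1. It produces a ready point of type 2, by Lemmas 3.1 and 4.1(i) and the bound $\|H\|\le C_0t\le C_0t^+/s_1$.

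*Part 2: the Newton direction is long.* We claim that $\xi_l\ge\kappa t/4$ for all $l<m$ as long as $m$ is unsettled. Suppose that this has held at the earlier iterates. There $c_l\ge1/2$ for $l<m$, so (4.3) and (4.5) give
$$|\Delta\xi_l|\le CD_m|\Delta\xi_m|\qquad(l<m).\tag{4.7}$$
By (4.6), each such $\xi_l$ has moved by only $O(t^{3/2})$. This proves the claim.

Consequently $D_l=O(t^2)$ for $l<m$. By (4.3) and (4.5),
$$|\Delta\xi_m|\ge c\,t^{1-2(m-1)}\quad\text{while $m$ is unsettled.}\tag{4.8}$$

*Part 3: the accepted steps are short.* Consider an accepted step that starts with $m$ unsettled, and put $\ell=\tau|\Delta\xi_m|$. At both of its ends, $G,v,g,h$ are $O(t)$. The definition of $G$ then shows that $\xi$ and $\xi'$ are $O(t)$ there. Hence
$$\ell\le Ct,\qquad\tau t\le C\ell\,t^{2(m-1)},\tag{4.9}$$
and in particular $\tau\le1/2$. By (4.4), (4.5), (4.7) and (4.8), every $\xi_l$ and $\xi_l'$ moves by at most $C\ell$.

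Write $G(z+\tau\Delta z)=(1-\tau)G+V$. The new smoothing parameter is at least $(1-\tau)\mu$, so
$$\psi\ge\psi(z+\tau\Delta z)\ge(1-\tau)^2\psi+2(1-\tau)G^TV .$$
Thus $G^TV\le2\tau\psi$. By (2.4),
$$U^TE\le C\tau t^2,\qquad\text{where }U=(M^T-I+\lambda\mu I)G=O(t).\tag{4.10}$$

Since $\theta=1-o(1)$, the point $v$ is within $2\nu t$ of $t(1,0,1,\omega)$. From (4.1) and (4.2),
$$G_{g_l}\le\kappa T(v)+C\mu\le-\tfrac72\kappa t,\qquad G_{h_l}\le2\kappa v_4/\omega+C\mu\le\tfrac94\kappa t .$$
With $G_{g_{m+1}}=0$, it follows that
$$U_{g_l}=-(1-\lambda\mu)G_{g_l}-G_{g_{l+1}}-G_{h_l}\ge\kappa t .$$

We now estimate $E$. Its free components vanish. We have $E_v=O(\tau t)$, since $p$ is Lipschitz and $\Delta x_v=O(t)$. For the other components we use Lemma 2.1(iii), noting that $\rho(y/\mu)/\mu=O(t)$ for $|y|\ge ct$. This gives
$$E_{h_l}=O(t\ell^2+\tau\mu),\qquad E_{g_l}=I_l+O(t\ell^2+\tau\mu),$$
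where, with $\tilde\xi_l=\xi_l+\tau\Delta\xi_l$,
$$I_l=\frac1\mu\int_{\tilde\xi_l}^{\xi_l}(y-\tilde\xi_l)\rho(y/\mu)\,dy\ge0 .$$
Substituting in (4.10) and using (4.9), we obtain
$$I_m\le C\ell\,t^{2(m-1)}+Ct\ell^2\le Ct^3.\tag{4.11}$$

By Assumption 2.1 and (3.5), there is $c'>0$ such that $\rho(y/\mu)/\mu\ge c/t^2$ on $\mathcal J=[-c't^2,c't^2]$. If the step covers a length $\ell'$ of $\mathcal J$, then $I_m\ge c\ell'^2/t^2$. So (4.11) gives $\ell'=O(t^{5/2})$.

The variable $\xi_m$ must cross all of $\mathcal J$ before $m$ is settled. The entering and leaving steps cover only $o(t^2)$ of this interval. Hence the steps lying wholly in $\mathcal J$ cover a length of at least $c't^2$.

For these steps $\ell'=\ell$, and the first inequality in (4.11) gives $\ell\le Ct^{2m}$. There are therefore at least $ct^{-2(m-1)}$ of them. ∎

Let $R(z)=\|p-\Pi_X(p-F(p))\|_\infty$, with $p=p(z)$. This is the residual used in the stopping test of [15].

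**Theorem 4.1** *Fix $n$ and the parameters of Algorithm 2.1.*

*(i) If $n\ge16$ is even, there are a $P_0$-matrix $M$ and a box $X$ such that $y^*=0$ is the unique solution of (1.1) with $F(y)=My$, and*
$$\min\big\{\|H(z^k)\|,\ R(z^k),\ \|p(z^k)-y^*\|\big\}\ge c\,k^{-1/(n-14)}$$
*for every $x^0$ in a neighborhood of $0$ and all large $k$.*

*(ii) If $n\ge14$, there is a linear $P_0$ problem with a nonempty bounded solution set such that*
$$\min\big\{\|H(z^k)\|,\ R(z^k)\big\}\ge c\,k^{-1/(2n-26)}$$
*for every $x^0$ in a neighborhood of $0$ and all large $k$.*

**Proof.** For (i) use (3.2) and (4.2) with $n=2m+12$. For (ii) use the reduced problem with $n=m+12$.

By the preceding lemmas, the run passes through ready points of types $0,1,2,3,1,2,3,\dots$. Successive amplitudes have ratios in $[s_1,8s]$.

Let $k$ be large, and let $t$ be the amplitude of $z^k$. The last completed passage from type 1 to type 2 had amplitude at most $t/s_1^3$. Lemma 4.2 therefore gives $k\ge ct^{-2(m-1)}$.

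By (3.5), and because $\pi$ is free, each of $\|H(z^k)\|$, $R(z^k)$ and $\|p(z^k)\|$ is at least $ct$. Finally, $2(m-1)$ equals $n-14$ in case (i) and $2n-26$ in case (ii). ∎

## 5 OSCILLATION CAUSED BY THE PENALTY TERM

The preceding examples have no one-sided bounds, so the penalty vanishes on them. Now let $\alpha>0$, $\chi=0$ and $\bar g=-\alpha\Gamma(0)L/\lambda$. Adjoin to the core three variables
$$g_1\in[\bar g-L,\infty),\qquad g_2\in\mathbb R,\qquad g_3\in[-L,L].$$
Put $\varphi=g_2-\kappa v_3$ and $\zeta=g_1-\bar g+\kappa g_3$. Keep $F_w$ and $F_\pi$, and set
$$F_v=Av+\pi+\kappa\zeta e_3,\qquad F_{g_1}=\varphi,\qquad F_{g_2}=-\zeta,\qquad F_{g_3}=\kappa\varphi .\tag{5.1}$$

The Jacobian is skew-symmetric. The point with $g_1=\bar g$ and all other variables zero is a solution. Every solution has $\pi=0$, $w=Wv$ and $\zeta=0$. Hence $|g_1-\bar g|\le\kappa L<L$, and so $\varphi=0$. The solution set is therefore bounded.

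**Theorem 5.1** *Let $n=15$ and fix the parameters of Algorithm 2.1, with $\alpha>0$. There is an affine BVIP with a skew-symmetric Jacobian and a nonempty bounded solution set such that, for a nonempty open set of starting points:*

*(i) every step is a unit step, and $\liminf_k\|H(z^{k+1})\|/\|H(z^k)\|>0$;*

*(ii) the sequence $\{p(z^k)\}$ accumulates at two or more distinct solutions.*

**Proof.** We use (5.1). Put $h=g_1-\bar g+L$, $\Delta_l=\hat g_l-g_l$, $q=q(\mu,\varphi)$, and
$$J=1+\alpha h\Phi(\varphi/\mu),\qquad B=\alpha h\Gamma(\varphi/\mu)+\lambda g_1 .$$
Then $G_{g_1}=J\varphi+\mu B+x_{g_1}-g_1$, and $f=\kappa\hat\zeta e_3$ in (3.3). With $R_l=x^+_{g_l}-\hat g_l$, the three new Newton equations are
$$J\hat\varphi+(\lambda\mu+\alpha q)\Delta_1+\beta B+R_1=0,\tag{5.2}$$
$$\hat\zeta=\zeta+\Delta_1+\kappa\Delta_3=\lambda\mu\big(\hat\varphi+\kappa\hat v_3-(1-r)g_2\big),\tag{5.3}$$
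$$\kappa\hat\varphi+\lambda\mu(\Delta_3+rg_3)+R_3=0.\tag{5.4}$$

We shall maintain $|g_3|\le1$ and $|\zeta|\le1$. Then $x_{g_1}$ and $x_{g_3}$ are at distance at least $L/2$ from their bounds. Lemma 2.1(i) gives $|R_l|\le C\mu^2(1+|\Delta_l|)/L$. Therefore
$$\begin{aligned}|\Delta_3+rg_3|&\le C(\kappa|\hat\varphi|/\mu+\mu/L),\\ |\hat\zeta|&\le C\mu\big(|\hat\varphi|+|\varphi|+\kappa\|\hat v\|+\kappa\|v\|\big),\\ |\Delta_1|&\le|\zeta|+|\hat\zeta|+\kappa|\Delta_3|,\\ J|\hat\varphi|&\le\beta|B|+C(\mu+q)|\Delta_1|+C\mu^2/L,\end{aligned}\tag{5.5}$$
with $C$ independent of $L,K,\kappa,W,\eta$. Let a superscript $+$ denote values at $z^+$. Whenever $\Delta_1$ and $\Delta_3$ are bounded by an absolute constant,
$$g_l^+=\hat g_l+O(\mu^2/L),\qquad\varphi^+=\hat\varphi+\kappa(\hat v_3-v_3^+).\tag{5.6}$$

*Part 1: the initial phase.* Start with $x^0_{g_1}=\bar g$ and all other components zero. We add to the induction (3.10) the bounds
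$$|\varphi|\le L^{-3/2}\mu,\qquad|\zeta|\le L^{-3/4}\mu,\qquad|g_3|\le L^{-3/4},\tag{5.7}$$
which hold at $z^0$. We may assume $\kappa\le L^{-3}$.

By the choice of $\bar g$,
$$B=\alpha L\big(\Gamma(\varphi/\mu)-\Gamma(0)\big)+O(|g_1-\bar g|).$$
Since $\Gamma(y)-\Gamma(0)=O(y^2)$, the bounds (5.7) imply $B=O(L^{-3/4})$. They also give $cL\le J\le CL$ and $q\le C\mu$. Thus $\|G_{\rm add}\|=O(L^{-1/2}\mu)$, which fits within the last bound of (3.10).

In this phase $c\mu^2\le\beta\le C\mu^2$ and $\|v\|\le C\mu$. Combining the lines of (5.5) gives
$$J|\hat\varphi|\le CL^{-3/4}\mu^2(1+\|\hat v\|)+C|\hat\varphi| .$$
Hence
$$|\hat\varphi|\le CL^{-7/4}\mu^2(1+\|\hat v\|),\qquad|\hat\zeta|\le CL^{-3/2}\mu(\mu+\|\hat v\|).$$
This verifies (3.9), so the proof of Lemma 3.2 gives $\|\hat v\|\le C\eta$. By (5.5) and (5.6),
$$|\varphi^+|\le C(L^{-7/4}\beta+\kappa\eta),\qquad|\zeta^+|\le C\beta/L,\qquad|g_3^+|\le|g_3|+C\mu/L .$$
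Since $\sum_k\mu_k\le C$ and $g_3=0$ initially, (5.7) persists while $\beta\ge K\eta$.

The rest of the proof of Lemma 3.2 now applies. At its last step, $\hat v_3-v_3^+=-\eta(1+5s+O(\nu))$. So $z^{N+1}$ satisfies the bounds (5.8) below strictly, with $t=\eta$. We obtain an open set of starting points that lead by unit steps to such a point of type 0.

*Part 2: the cycle.* Let $B_0=\alpha(L+2)\Gamma(0)+\lambda(|\bar g|+2)$, so that $|B|\le B_0$. Constants may now depend on $L$. We show that each later iterate is fresh and, with $t$ its amplitude, satisfies
$$-3\kappa t\le\varphi\le3B_0\mu,\qquad|\zeta|\le t^{3/2},\qquad|g_3|\le1.\tag{5.8}$$
These bounds give $q\le C\mu$ and $\|G_{\rm add}\|\le t$. From (5.5) and $J\ge1$,
$$|\hat\varphi|\le B_0\beta+C\big(\kappa\beta+(\kappa^2+\mu^2)|\hat\varphi|+\mu(t+\|\hat v\|)\big).$$
For small $\kappa$ and $\eta$ it follows that
$$|\hat\varphi|\le\tfrac32B_0\beta+C\mu(t+\|\hat v\|),\qquad|\hat\zeta|\le C\mu(t+\|\hat v\|).$$

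Lemma 3.1(i) therefore applies. Using (3.5) we get $|\hat\varphi|\le2B_0\beta$, and $r$ is bounded away from zero. By (5.5) and (5.6),
$$|\zeta^+|=O(t^3),\qquad|g_3^+|\le1-r+C\kappa r+C\mu\le1 .$$

If $j=1$, the third components of both $x_v$ and $x_v^+$ are interior, so $\hat v_3-v_3^+=O(t^3)$ by Lemma 2.1(i). If $j=2$ or $3$, then $\hat v_3-v_3^+=-t^+(1+O(\nu))$. Thus
$$\varphi^+=\hat\varphi+o(\beta)\quad(j=1),\qquad\varphi^+=-\kappa t^+(1+O(\nu))\quad(j=2,3).\tag{5.9}$$
Hence (5.8) holds at $z^+$. Lemma 3.1(ii) and (iii) complete the induction. Assertion (i) follows as in Theorem 3.1.

*Part 3: nonconvergence.* Suppose that $g^k\to g^*$. Then $\Delta_1,\Delta_3\to0$ by (5.6). The ratios $\mu/\beta$ and $q/\beta$ are bounded, and $R_l/\beta\to0$. Dividing (5.4) and (5.2) by $\beta$ gives
$$\hat\varphi/\beta\to\phi:=-\lambda g_3^*/\kappa,\qquad J\phi+B\to0 .$$

Along the iterates of type 3, (5.9) gives $\varphi/\mu\to-\infty$. So $J\to1$ and $B\to\lambda g_1^*$, whence
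$$\phi=-\lambda g_1^*\ge\alpha\Gamma(0)L-2\lambda>0 .$$
Along the iterates of type 1, the estimate $\varphi^+-\hat\varphi=O(t^3)$ gives $\varphi/\mu\to\phi$. With $h^*=g_1^*-\bar g+L>0$, we obtain
$$0=\phi+\lambda g_1^*+\alpha h^*\big(\phi\Phi(\phi)+\Gamma(\phi)\big)=\alpha h^*q(1,\phi)\ge\alpha h^*\phi>0 .$$
This contradiction shows that $\{p(z^k)\}$ does not converge. By Theorem 2.1 it is bounded and its accumulation points are solutions, which proves (ii). ∎

**Remark.** The experiments in [15] use a nonmonotone line search. That rule accepts every unit step satisfying (2.1), so Theorems 3.1 and 5.1 also hold for it, with $\alpha$ fixed. The proof of Theorem 4.1 uses the monotonicity of $\psi$ and does not cover the nonmonotone rule.

## 6 CONCLUSIONS

We have shown that the global convergence theorem of [15] cannot be strengthened to a linear rate, or to any polynomial rate with an exponent independent of the dimension. This is so even for linear problems with a unique solution. When $\alpha>0$, the theorem cannot be strengthened to convergence of the iterates either, even for affine monotone problems. In the local theorem of [15], nonsingularity cannot be replaced by uniqueness of the solution together with monotonicity.

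Our examples use widely separated scales in order to cover all parameter values, and the statements are asymptotic. They do not conflict with the good numerical behavior reported in [15].

For $n\ge14$, the worst-case exponent on affine $P_0$ problems with nonempty bounded solution sets lies between $2n-26$ and $4n+1$. We have not determined its leading coefficient. We also do not know whether the iterates converge on every affine monotone problem with a nonempty bounded solution set when $\alpha=0$.
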